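# Limits of fair k-submodular maximization under a matroid constraint when every query must be fair

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent algorithm for fair $k$-submodular maximization under a matroid constraint returns a solution that meets half of every lower fairness bound. On the way, it evaluates solutions that ignore these bounds. We ask what ratio is possible if every evaluated solution, like the output, must be independent, obey the upper bounds, and meet a fraction $\theta\in(0,1)$ of each lower bound.

For monotone objectives and arbitrary $k$, the answer is
$$\rho(\theta)=\frac{1+\theta}{2\left(1+\ln\frac1{1-\theta}\right)}$$
on $n$-element instances whose lower bounds are at least a large constant times $\ln n$. Exceeding $\rho(\theta)$ by a constant takes exponentially many queries, and a local search comes within any $\epsilon>0$ of it.

For non-monotone objectives and every fixed $k$, exceeding $\min\{\frac{1-\theta}{1+\theta},(1-\frac1e)(1-\theta)\}$ by a constant takes exponentially many queries. Under the same assumption on the lower bounds, local search achieves $(1-\theta)/5-\epsilon$ for $\theta\ge 1/2$, and it is asymptotically optimal for $k=1$ as $\theta\to1$.

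## 1 Introduction

Let $V$ be a set of $n\ge2$ elements, $\mathcal M$ a matroid on $V$, and $f:(k+1)^V\to\mathbb R_+$ a $k$-submodular function. Each label $i\in[k]$ has integer bounds $l_i\le u_i$. In **fair $k$-submodular maximization under a matroid constraint** (FkSM), we maximize $f$ over tuples $\mathbf x=(X_1,\dots,X_k)$ of disjoint sets with $\bigcup_iX_i\in\mathcal M$ and $l_i\le|X_i|\le u_i$ for all $i$.

The paper that introduced FkSM [Source] reports ratios of about $1/9.164$ for monotone objectives and $1/25.976$ for non-monotone ones. Its output is only promised to have $|X_i|\ge\lfloor l_i/2\rfloor$. Its queries carry no such promise, because the algorithm builds its solution from the empty one.

This matters in the applications of FkSM. When the value of a recommendation list or a multi-topic campaign is measured by deploying it, each query reaches real users. One would then want the fairness guarantee to cover the queries too.

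We therefore call a solution **$\theta$-fair** if
$$\textstyle\bigcup_iX_i\in\mathcal M\quad\text{and}\quad\lfloor\theta l_i\rfloor\le|X_i|\le u_i\ \text{ for all } i.$$
An algorithm is **$\theta$-fair** if all its value queries and its output are $\theta$-fair. Can the guarantees of [Source] be strengthened in this way, and how far can the ratio and $\theta$ then be raised?

### 1.1 Our Contributions and Techniques

Define
$$\tau(\theta)=\min\Big\{\frac{1-\theta}{1+\theta},\ \Big(1-\frac1e\Big)(1-\theta)\Big\},\qquad \psi(\theta)=\frac{1-\theta}{1+\theta+1/\theta+2\theta^2}.$$

- **Lower bounds.** A $\theta$-fair algorithm needs exponentially many queries to beat $\rho(\theta)$ by a constant for monotone $f$ and large $k$ (Theorem 1). The same is true of $\tau(\theta)$ for non-monotone $f$ and every fixed $k$ (Theorem 2). Neither theorem applies to unrestricted queries.
- **Algorithm.** Suppose that $l_i\ge C(\theta,\epsilon)\ln n$ for all $i$, as holds in our hard instances. For any matroid, a $\theta$-fair local search achieves $\rho(\theta)-\epsilon$ for monotone $f$. For non-monotone $f$ it achieves $\psi(\theta)-\epsilon\ge(1-\theta)/5-\epsilon$ when $\theta\ge1/2$, and $\theta(1-\theta)/(1+\theta)-\epsilon$ when $k=1$ (Theorem 3).

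Table 1: Ratios of $\theta$-fair algorithms, with $\epsilon$ omitted. Our algorithm assumes $l_i\ge C\ln n$. The last column allows unrestricted queries and arbitrary bounds.

| Function | Achieved | Cannot be beaten | At $\theta=1/2$ | [Source] |
|---|---|---|---|---|
| Monotone | $\rho(\theta)$ | $\rho(\theta)$, for large $k$ | exactly $0.44296\ldots$ | $1/9.164$ |
| Non-monotone | $\psi(\theta)$, for $\theta\ge\frac12$ | $\tau(\theta)$ | in $[1/8,\ 0.317]$ | $1/25.976$ |
| Non-monotone, $k=1$ | $\theta\cdot\frac{1-\theta}{1+\theta}$ | $\tau(\theta)\le\frac{1-\theta}{1+\theta}$ | in $[1/6,\ 0.317]$ | $1/25.976$ |

Thus, when the lower bounds are not small, both ratios of [Source] can be improved using only $\frac12$-fair queries. The monotone one can be improved to $0.44296\ldots$ and no further.

**Our techniques.** Our hard functions hide an optimal solution only from $\theta$-fair queries. Sparser queries may reveal it, and this freedom lets us raise the optimum. In the monotone instance, wrong labels use up the gain of correct ones before the query is large enough to be fair. In the non-monotone instance, the lower bound forces the query to contain most of a hidden harmful set.

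The algorithm keeps a nearly fair solution and evaluates only random subsamples of it, at rates above $\theta$. It performs local search on a weighted average of their values. For monotone $f$, the weights consist of an atom at the lowest rate and a uniform density above it. They are chosen to make the analysis tight on the hard instance.

## 2 Related Work

**$k$-submodular maximization.** Without constraints, the optimal monotone ratio is $k/(2k-1)$ [Iwata *et al.*, 2016; Chen, 2026]. For monotone objectives, greedy gives $1/3$ under individual size constraints [Ohsaka and Yoshida, 2015] and $1/2$ under a matroid [Sakaue, 2017]. For non-monotone objectives under a matroid and $k\ge2$, ratios from $\sqrt2-1$ up to $0.48$ were obtained recently [Chen *et al.*, 2026; Aggarwal, 2026; Wang *et al.*, 2026]. These problems have no lower bounds on the labels.

**Maximization under fairness constraints.** Zhu *et al.* [2024] obtain $1/3$ with exact fairness for monotone $k$-submodular objectives under a total size constraint, using unrestricted queries. Their result applies to the instances of Theorem 1, whereas $\rho(\theta)\to0$ as $\theta\to1$.

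For submodular functions with groups of elements, El Halabi *et al.* [2023; 2024] trade value against violation of the lower bounds, and they prove hardness for non-monotone objectives. Mahabadi *et al.* [2026] and Chekuri *et al.* [2026] give stronger fairness guarantees in the monotone case. These guarantees concern the output only.

**Restricted queries and methods.** Restrictions to feasible queries appear in streaming [Norouzi-Fard *et al.*, 2018] and in $k$-submodular bandits [Nie *et al.*, 2024]. There, feasibility is closed under taking subsets.

Our hiding argument follows Feige *et al.* [2011] and Vondrák [2013], and a hidden labeling was used by Iwata *et al.* [2016]. The product $c(1-\beta)$ in Theorem 2 comes from Vondrák's directed-cut instance for matroid bases, and our analysis for $k=1$ adapts his fractional local search. Local search on an average over subsamples is due to Filmus and Ward [2014]. Exponential penalties for linear constraints are standard.

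## 3 Preliminaries

**$k$-submodular notation.** A *$k$-set* is a tuple of $k$ disjoint subsets of $V$. We identify it with its set of pairs $\langle e,i\rangle$ and with its indicator vector. Its support is $supp(\mathbf x)=\bigcup_iX_i$, and $|\mathbf x|=|supp(\mathbf x)|$. We write $\mathbf x\sqsubseteq\mathbf y$ for inclusion and $\mathbf x\sqcap\mathbf y$ for intersection. The join $\mathbf x\sqcup\mathbf y$ is the union, without the elements that would receive two labels.

The function $f$ is *$k$-submodular* if $f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)$ for all $\mathbf x,\mathbf y$. It is *monotone* if all marginal gains $\Delta_{e,i}f(\mathbf x)=f(\mathbf x+\langle e,i\rangle)-f(\mathbf x)$ are non-negative. Let $z^+=\max\{z,0\}$.

**Problem definition.** A $k$-set is *fair* if it is $1$-fair. We assume that a fair $k$-set exists. Let $\mathbf o$ be an optimal one and $\mathrm{OPT}=f(\mathbf o)$. All ratios are relative to $\mathrm{OPT}$. Independence queries are unrestricted.

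**Lemma 1** [Ward and Živný, 2016]. *A function $f$ is $k$-submodular if and only if it has both of the following properties.*

- *Orthant submodularity: $\Delta_{e,i}f(\mathbf x)\ge\Delta_{e,i}f(\mathbf y)$ for $\mathbf x\sqsubseteq\mathbf y$ and $e\notin supp(\mathbf y)$.*
- *Pairwise monotonicity: $\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge0$ for $i\ne j$ and $e\notin supp(\mathbf x)$.*

**Lemma 2** [Brualdi, 1969]. *For bases $A,B$ of a matroid, there is a bijection $\pi:B\setminus A\to A\setminus B$ such that $A-\pi(e)+e$ is a basis for every $e\in B\setminus A$.*

**Multilinear extension.** For $y\ge0$ with $\sum_iy_{e,i}\le1$ for all $e$, let $F(y)$ be the expected value of $f$ when each element $e$ independently receives label $i$ with probability $y_{e,i}$ [Zhou *et al.*, 2025]. The derivative $\partial_{e,i}F(y)$ is the expected marginal gain of $\langle e,i\rangle$ with respect to the other elements. Lemma 1 therefore gives two facts.

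- **(F1)** All second partial derivatives of $F$ are non-positive. Hence $\nabla F$ is non-increasing, and $F$ is concave along non-negative directions.
- **(F2)** $\partial_{e,i}F+\partial_{e,j}F\ge0$ for $i\ne j$. If $f$ is monotone, then $\nabla F\ge0$.

We also use the Chernoff–Hoeffding bounds, which remain valid for sampling without replacement [Hoeffding, 1963].

## 4 Lower bounds for the FkSM problem

Both constructions use the following standard argument.

**Lemma 3.** *Fix the constraints. Let $f_\sigma$ be a random non-negative $k$-submodular function, and let $f_0$ be a fixed function. Suppose that every $\theta$-fair $\mathbf x$ satisfies*
$$f_0(\mathbf x)\le v,\qquad f_\sigma(\mathbf x)\le v',\qquad \Pr[f_\sigma(\mathbf x)\ne f_0(\mathbf x)]\le\zeta .$$
*Then every $\theta$-fair algorithm with at most $q$ queries has expected value at most $v+(q+1)\zeta v'$ on some $f_\sigma$.*

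*Proof.* Fix the algorithm's random bits and simulate it with answers from $f_0$. Stop if it exceeds $q$ queries or names a $k$-set that is not $\theta$-fair. The simulation names at most $q+1$ $\theta$-fair $k$-sets, counting the output, and they do not depend on $\sigma$.

With probability at least $1-(q+1)\zeta$, the function $f_\sigma$ agrees with $f_0$ on all of them. The simulation is then the true run, and the output has value at most $v$. Average over the random bits and choose the worst $\sigma$. □

### 4.1 Monotone objectives

**Theorem 1.** *For every $\theta\in(0,1)$ and $\epsilon>0$, there are $k$ and $\kappa>0$ such that the following holds for all large multiples $n$ of $k$. Let $\mathcal M=2^V$ and $l_i=u_i=n/k$. Every $\theta$-fair algorithm with at most $e^{\kappa n}$ queries has expected value at most $(\rho(\theta)+\epsilon)\mathrm{OPT}$ on some monotone $k$-submodular function.*

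*Proof.* Fix a small $\eta\in(0,\theta)$ and an integer $k\ge e^2/\eta$. Put
$$t=\lceil\eta n\rceil,\qquad D=\lceil(1-\theta)n\rceil+k+t,\qquad a_z=1/\max\{z,D\}.$$
For large $n$ we have $D\le n$.

Let $\sigma$ be a uniformly random fair $k$-set. It labels every element. Call a pair *correct* if it belongs to $\sigma$, and *wrong* otherwise. Suppose that $\mathbf x$ has $c$ correct pairs and $n-m$ wrong pairs, so that $m-c$ elements are unlabeled. Define
$$f_\sigma(\mathbf x)=\sum_{z=m+1}^n z\,a_z+c\sum_{z=1}^m a_z-\frac1D\sum_{j=0}^{c-1}\min\{j,t\}.$$

**$k$-submodularity.** We have $f_\sigma(\mathbf 0)=0$. The marginal gains of a wrong pair and of a correct pair are, respectively,
$$\frac{m-c}{\max\{m,D\}}\qquad\text{and}\qquad\sum_{z=1}^ma_z-\frac{\min\{c,t\}}D .$$
The first is non-negative because $m\ge c$. The second is non-negative because $\sum_{z\le m}a_z\ge\min\{m,D\}/D\ge\min\{c,t\}/D$.

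Neither expression increases when $c$ increases or $m$ decreases. By Lemma 1, $f_\sigma$ is monotone and $k$-submodular. Each marginal gain is at most $n$, so $f_\sigma\le n^2$.

**Hiding.** Let $\mathbf x$ be $\theta$-fair. Then $m-c\le(1-\theta)n+k$. If $c\le t$, it follows that $m\le D$, and hence
$$c\sum_{z=1}^ma_z-\frac1D\sum_{j=0}^{c-1}\min\{j,t\}=\frac{cm-\binom c2}{D}=\sum_{z=m-c+1}^mz\,a_z .$$
In this case $f_\sigma(\mathbf x)$ equals
$$f_0(\mathbf x):=\sum_{z=n-|\mathbf x|+1}^nz\,a_z\ \le\ n-\frac{D-1}2 .$$

Any $t$ given pairs of $\mathbf x$ are all correct with probability at most $(n/k)^t/\big(n(n-1)\cdots(n-t+1)\big)$. A union bound gives
$$\Pr[c>t]\le\frac{(n/k)^t}{t!}\le\Big(\frac{en}{kt}\Big)^t\le e^{-\eta n}.$$

**The ratio.** At $\mathbf x=\sigma$ we have $c=m=n$, so
$$\mathrm{OPT}\ge n\Big(1+\sum_{z=D+1}^n\frac1z-\frac tD\Big).$$
Apply Lemma 3 with $q\le e^{\eta n/2}$, and put $d=1-\theta+\eta$. As $n\to\infty$, the ratio is at most
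$$\frac{1-d/2}{1+\ln(1/d)-\eta/d}+o(1).$$
The fraction tends to $\rho(\theta)$ as $\eta\to0$. □

### 4.2 Non-monotone objectives

**Theorem 2.** *For every $\theta\in(0,1)$, $k\ge1$ and $\epsilon>0$, there is $\kappa>0$ such that, for infinitely many $n$, some partition matroid and some bounds $l_i=u_i=\Omega(\sqrt n)$ have the following property. Every $\theta$-fair algorithm with at most $e^{\kappa n}$ queries has expected value at most $(\tau(\theta)+\epsilon)\mathrm{OPT}$ on some non-negative $k$-submodular function.*

*Proof.* Let $\delta=1-\theta$. Fix a rational $m$ with $0<m<\delta/(2-\delta)$, and a small $\eta\le1/2$ with $1/\eta$ an integer. Put
$$p=\delta(1+m)-2m+2\eta>0,\qquad\varphi(y)=my+p(1-e^{-y}).$$
The function $\varphi$ is increasing and concave, and $\varphi(y)+\varphi'(y)=my+m+p$.

**Constraints.** Take a large $N$ for which $a=mN$ and $\eta N$ are integers. Let $V$ be the disjoint union of $A$ and $B$, where $|A|=a/\eta^2$ and $|B|=N$. Thus $n=\Theta(N)$.

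A set is independent if it has at most $a$ elements of $A$ and at most $(1-\eta)N$ elements of $B$. The rank is $r=(m+1-\eta)N$. Set $l_i=u_i=\lfloor\sqrt N\rfloor$ for $i\ge2$, and $l_1=u_1=r-(k-1)\lfloor\sqrt N\rfloor$.

**Objective.** Choose $A^*\subseteq A$ of size $a$ and $B^*\subseteq B$ of size $\eta N$ uniformly at random. For $S\subseteq V$, let
$$c=\frac{|S\cap A^*|}a,\qquad\alpha=\frac{|S\cap(A\setminus A^*)|}a,\qquad\beta=\frac{|S\cap B^*|}{\eta N},$$
$$y=\alpha+\min\{c,\eta\},\qquad z=1-\beta-(my+m+p).$$
Define
$$h(S)=\eta+\big(1-(c-\eta)^+\big)\varphi(y)+(c-\eta)^+(1-\beta)-(\eta-c)^+z^+ .$$
Since $z\le1$, we have $h\ge0$.

**$k$-submodularity.** As a function of real $(c,\alpha,\beta)$, $h$ is Lipschitz. Its right partial derivatives are
$$\partial_\alpha h=\big(1-(c-\eta)^+\big)\varphi'(y)+m(\eta-c)^+\mathbf 1[z>0],$$
$$\partial_\beta h=(\eta-c)^+\mathbf 1[z>0]-(c-\eta)^+,$$
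$$\partial_ch=\begin{cases}\varphi'(y)+z^++m(\eta-c)\mathbf 1[z>0],&c<\eta,\\ \varphi'(y)+z,&c\ge\eta.\end{cases}$$

When any of $c,\alpha,\beta$ increases, $y$ does not decrease and $z$ does not increase. So each of the three derivatives is non-increasing in each variable. Marginal gains are integrals of these derivatives, and hence $h$ is submodular.

The derivatives are bounded below independently of $N$. Therefore all marginal gains are at least $-K/N$ for some $K=K(\theta,m,\eta)>0$. By Lemma 1,
$$f_\sigma(\mathbf x)=h(X_1)+\frac KN\sum_{i\ge2}|X_i|,\qquad\sigma=(A^*,B^*),$$
is non-negative and $k$-submodular. On $\theta$-fair $k$-sets, its first term is bounded and its second term is $O(N^{-1/2})$.

**The optimum.** Take the basis $A^*\cup(B\setminus B^*)$. Place the labels $2,\dots,k$ inside $B\setminus B^*$ and give label $1$ to the rest of the basis. Then $c=1$ and $\beta=0$, so $\mathrm{OPT}\ge\eta+(1-\eta)=1$.

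**Hiding.** Fix a $\theta$-fair $\mathbf x$. Let $w=|X_1\cap A|/a\le1$ and $\bar\beta=|X_1\cap B|/N$. The lower bound on $|X_1|$ gives
$$mw+\bar\beta\ge\theta(m+1-\eta)-o(1).$$
For large $N$, this implies
$$1-\bar\beta\le mw+\delta(1+m)-m+\eta=mw+m+p-\eta .$$

We have $\mathbb E[c]\le\eta^2$ and $\mathbb E[\beta]=\bar\beta$. By Hoeffding's bound, $c\le\eta$ and $\beta\ge\bar\beta-\eta$ except with probability $e^{-\Omega(N)}$. In that event $y=w$ and $z\le0$. Thus $f_\sigma(\mathbf x)$ equals
$$f_0(\mathbf x):=\eta+\varphi(w)+\frac KN\sum_{i\ge2}|X_i|\ \le\ \eta+m+p\Big(1-\frac1e\Big)+o(1).$$

**The ratio.** Apply Lemma 3 and let $\eta$ be small. The ratio is at most
$$m+\big(\delta(1+m)-2m\big)(1-1/e)+\epsilon/2 .$$
Apart from $\epsilon/2$, this tends to $(1-1/e)\delta$ as $m\to0$. It tends to $\delta/(2-\delta)=(1-\theta)/(1+\theta)$ as $m\to\delta/(2-\delta)$. Choose $m$ near the better endpoint. □

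## 5 Algorithm for the FkSM problem

Algorithm 1 takes an accuracy $0<\xi<(1-\theta)/2$ and a probability measure $\omega$ on $[b_0,b_1]$, where $b_0=\theta+\xi$ and $b_1=1-\xi$. It maintains a $k$-set $\mathbf x$ with independent support. A *neighbor* of $\mathbf x$ is a $k$-set with independent support that is obtained by removing at most one pair and adding at most one pair.

With $\lambda=\xi/4$, define a potential and a penalty:
$$\Phi(\mathbf x)=\int\frac{F(b\mathbf x)}b\,d\omega(b),\qquad\Pi(\mathbf x)=\sum_{i\in[k]}\Big(e^{\lambda(|X_i|-e^\lambda u_i)}+e^{\lambda(e^{-\lambda}l_i-|X_i|)}\Big).$$

To estimate $\Phi(\mathbf x)$, repeatedly draw $b$ from $\omega$, keep each pair of $\mathbf x$ with probability $b$, and average the resulting values divided by $b$. A subsample that is not $\theta$-fair is **not queried** and counts as zero. We estimate $F(b\mathbf x)$ in the same way. The Appendix specifies the probe sets, the sample size and the bound $T=O(n^2)$.

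> **Algorithm 1: FairLocalSearch**
>
> **Input:** $V,k,f,\mathcal M,(l_i),(u_i),\theta,\xi,\omega$
>
> 1. Query the probe sets and let $\Lambda$ be the largest answer. If $\Lambda=0$, return a probe set.
> 2. Set $\gamma\leftarrow\xi\Lambda/n$, and let $\mathbf x$ be any fair $k$-set.
> 3. Repeat at most $T+1$ times:
>    - Estimate $\Psi=\Phi-\gamma\Pi$ at $\mathbf x$ and at all its neighbors.
>    - If some neighbor's estimate exceeds that of $\mathbf x$ by more than $3\gamma$, move to that neighbor. Otherwise leave the loop.
> 4. Estimate $F(b_0\mathbf x)$ and $F(b_1\mathbf x)$.
> 5. Return the best $k$-set $\mathbf s$ queried so far.

**Theoretical Analysis.** For the final $\mathbf x$, put $g(b)=F(b\mathbf x)$ and
$$P(b)=\sum_{\langle e,i\rangle\in\mathbf o\setminus\mathbf x}\partial_{e,i}F(b\mathbf x),\qquad Q(b)=\sum_{\langle e,i\rangle\in\mathbf x\setminus\mathbf o}\partial_{e,i}F(b\mathbf x).$$
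Lemma 4 says that $\mathbf x$ is almost stationary, although the search treats the fairness bounds only through a penalty. Its proof is in the Appendix.

**Lemma 4.** *There is $C=C(\theta,\xi)$ such that the following holds whenever all $l_i\ge C\ln n$. Algorithm 1 is $\theta$-fair and makes polynomially many queries. If $\mathrm{OPT}>0$, then with probability at least $1-\xi$,*
$$\int(P-Q)\,d\omega\le12\xi f(\mathbf s)\qquad\text{and}\qquad\max\{g(b_0),g(b_1)\}\le(1+\xi)f(\mathbf s).\tag{1}$$

The next two lemmas bound $P-Q$ from below. For monotone $f$, the integral in Lemma 5 is the cost of placing wrong labels on the elements of $\mathbf o$.

**Lemma 5.** *If $f$ is monotone, then for every $b\in[0,1)$,*
$$\mathrm{OPT}-g(0)\le P(b)-Q(b)+g'(b)+\int_0^b\frac{g'(t)}{1-t}\,dt .$$

*Proof.* Let $G(t,y)=F(t\mathbf x+y\mathbf o)$ for $t,y\ge0$ with $t+y\le1$. Subscripts denote partial derivatives. The pairs common to $\mathbf x$ and $\mathbf o$ cancel, so $G_y(b,0)=P(b)-Q(b)+g'(b)$.

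Define
$$a(t)=\int_0^1G_y\big(t,(1-t)u\big)\,du .$$
Then $a(0)=\mathrm{OPT}-g(0)$, and (F1) gives $a(b)\le G_y(b,0)$. Using $G_{yy}\le0$ and then $G_t\ge0$, we obtain
$$a'(t)\ge\int_0^1G_{ty}\big(t,(1-t)u\big)\,du=\frac{G_t(t,1-t)-G_t(t,0)}{1-t}\ge-\frac{g'(t)}{1-t}.$$
Integrating over $[0,b]$ proves the lemma. □

For non-monotone $f$, the pairs of $\mathbf x$ can lower the value of $\mathbf o$ in two ways. They can take its elements, or they can lie outside its support. Lemma 6 uses two sampling rates to control both effects while losing the factor $1-b$ only once.

**Lemma 6.** *Let $1/2\le b<t<1$, and put $\nu=1-b/t$ and $\mu=b^2(t-b)/(1-b)$. Then*
$$P(b)-Q(b)+\mu\big(P(t)-Q(t)\big)\ge\nu\,\mathrm{OPT}-\Big(1+b+\frac1b\Big)g(b)-\frac{2\mu}tg(t).\tag{2}$$
*If $k=1$, then for every $b\in(0,1)$,*
$$P(b)-Q(b)\ge(1-b)\,\mathrm{OPT}-\Big(1+\frac1b\Big)g(b).\tag{3}$$

*Proof.* Call an element *contested* if $\mathbf x$ and $\mathbf o$ both label it, with different labels. Divide the pairs into five groups:

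- group 0 consists of the common pairs;
- groups 1 and 2 consist of the other pairs of $\mathbf x$, on contested and uncontested elements respectively;
- groups 3 and 4 consist of the other pairs of $\mathbf o$, on contested and uncontested elements respectively.

Let $H(a_0,\dots,a_4)$ be the value of $F$ when each pair of group $j$ has probability $a_j$, where $a_1+a_3\le1$. Write $H_j=\partial H/\partial a_j$. Then $H\ge0$, its second derivatives are non-positive, and (F2) gives $H_1+H_3\ge0$. Also $\mathrm{OPT}=H(1,0,0,1,1)$.

At the point $(b,b,b,0,0)$ we have $H=g(b)$, $H_3+H_4=P(b)$ and $H_1+H_2=Q(b)$. Let $s=1-b$.

**Step 1: a bound on $P(b)$.** Put $K(a_1,a_2)=H(b,a_1,a_2,s,s)$. Concavity gives
$$sP(b)\ge K(b,b)-g(b).\tag{4}$$
Since $b=(1-\nu)t$, concavity in $a_2$ and the sign of the mixed derivative give
$$\begin{aligned}K(b,b)&\ge K(b,t)+\nu\big(K(b,0)-K(b,t)\big)\\&\ge K(b,t)+\nu\big(K(0,0)-K(0,t)\big).\end{aligned}\tag{5}$$

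With derivatives taken at $(b,b,t,s,s)$, concavity also gives
$$K(b,t)-K(0,t)\ge bH_1,\qquad K(b,t)-H(b,b,t,0,s)\ge sH_3 .$$
Multiply these inequalities by $s$ and $b$ respectively, add them, and use $H_1+H_3\ge0$. This yields
$$K(b,t)\ge sK(0,t)+bH(b,b,t,0,s).\tag{6}$$

By concavity in $a_4$ and non-negativity, $H(b,b,t,0,s)\ge bH(b,b,t,0,0)$. By (F1),
$$H(b,b,t,0,0)\ge g(b)+(t-b)H_2(t,t,t,0,0).$$
Since $b\ge s$, we can write
$$(b,0,0,s,s)=b\cdot\big(\tfrac{b-s}{b},0,0,0,0\big)+s\cdot(1,0,0,1,1).$$
Hence $K(0,0)\ge s\,\mathrm{OPT}$.

Substitute these bounds and (6) into (5), and drop the term $(s-\nu)K(0,t)\ge0$. Since $1-b^2=s(1+b)$, inequality (4) gives
$$P(b)\ge\nu\,\mathrm{OPT}-(1+b)g(b)+\mu H_2(t,t,t,0,0).\tag{7}$$

**Step 2: the remaining terms.** By concavity,
$$bQ(b)\le g(b)-H(b,0,0,0,0)\le g(b).\tag{8}$$
Let $y=(t,t,t,0,0)$ and $y'=(t,t,t,0,t)$. As in (8), we have $H_1(y)\le g(t)/t$ and $H_1(y')\le H(y')/t$. Moreover,
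$$H_4(y)\ge\frac{H(y')-g(t)}t,\qquad H_3(y)\ge H_3(y')\ge-H_1(y')\ge-\frac{H(y')}t .$$
Thus $P(t)\ge-g(t)/t$, and
$$P(t)-Q(t)\ge-\frac{2g(t)}t-H_2(y).$$
Multiply this by $\mu$ and combine it with (7) and (8). The terms $H_2(y)$ cancel, which proves (2).

**Step 3: the case $k=1$.** Groups 1 and 3 are empty, so we write $H(a_0,a_2,a_4)$. Concavity and non-negativity give
$$P(b)\ge H(b,b,1)-g(b)\ge sH(b,0,1)-g(b),$$
$$\mathrm{OPT}-H(b,0,1)\le sH_0(b,0,1)\le sH_0(b,0,0)\le\frac sbH(b,0,0).$$
Together with the first inequality in (8), these imply
$$P(b)-Q(b)\ge s\,\mathrm{OPT}-\Big(1+\frac1b\Big)g(b)+\frac{1-s^2}bH(b,0,0).$$
The last term is non-negative, so (3) follows. □

**Theorem 3.** *For every $\theta\in(0,1)$ and $\epsilon>0$, there is $C$ such that the following holds for every matroid and all bounds with $l_i\ge C\ln n$ for every $i$. For suitable $\xi$ and $\omega$, Algorithm 1 is $\theta$-fair, makes polynomially many queries, and achieves in expectation the ratio*

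- *$\rho(\theta)-\epsilon$ if $f$ is monotone;*
- *$\psi(\theta)-\epsilon$ if $\theta\ge1/2$;*
- *$\theta(1-\theta)/(1+\theta)-\epsilon$ if $k=1$.*

*Proof.* We may assume that $\mathrm{OPT}>0$. We may also assume (1), because its failure costs at most a factor $1-\xi$ in expectation.

**Case 1: $f$ is monotone.** Write
$$\beta=b_0,\qquad L=\ln\frac1{1-\beta},\qquad R=\frac1{\rho(\beta)}=\frac{2(1+L)}{1+\beta}.$$
Let $\omega^*$ have density $R/2$ on $(\beta,1)$ and an atom of mass $w_0=1-R(1-\beta)/2$ at $\beta$. We have $w_0\ge0$ because $(1-\beta)(1+L)\le1$. Also $w_0+L=R\beta$.

Let $\omega$ be the restriction of $\omega^*$ to $[b_0,b_1]$, divided by its mass $Z=1-R\xi/2$. Integrate Lemma 5 against $\omega^*$ over $[b_0,b_1]$ and apply (1). Since $g'\ge0$, we may extend the remaining integral up to $1$. This gives
$$Z\big(\mathrm{OPT}-g(0)\big)\le12\xi f(\mathbf s)+I,\qquad I=\int\Big(g'(b)+\int_0^b\frac{g'(t)}{1-t}\,dt\Big)d\omega^*(b).$$

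For $t>\beta$, the mass of $\omega^*$ above $t$ is $R(1-t)/2$. Exchanging the order of integration therefore gives
$$I=w_0g'(\beta)+\int_0^\beta\frac{g'(t)}{1-t}\,dt+R\big(g(1)-g(\beta)\big).$$

The function $g'$ is non-increasing and $1/(1-t)$ is increasing. By Chebyshev's integral inequality, the middle term is at most $L(g(\beta)-g(0))/\beta$. Also $g'(\beta)\le(g(\beta)-g(0))/\beta$. Since $w_0+L=R\beta$, we get $I\le R(g(1)-g(0))$.

Finally, $R\ge1\ge Z$, and concavity gives $g(1)\le g(b_1)/b_1$. Hence
$$Z\cdot\mathrm{OPT}\le\Big(12\xi+R\,\frac{1+\xi}{1-\xi}\Big)f(\mathbf s).$$
The resulting ratio tends to $\rho(\theta)$ as $\xi\to0$.

**Case 2: $\theta\ge1/2$.** Apply (2) with $b=b_0$ and $t=b_1$. Let $\omega$ give these two points masses proportional to $1$ and $\mu$. By (1),
$$\nu\,\mathrm{OPT}\le\Big(12\xi(1+\mu)+(1+\xi)\Big(1+b_0+\frac1{b_0}+\frac{2\mu}{b_1}\Big)\Big)f(\mathbf s).$$
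As $\xi\to0$, we have $\nu\to1-\theta$ and $\mu\to\theta^2$, so the ratio tends to $\psi(\theta)$. The denominator of $\psi$ is convex on $[1/2,1]$, with endpoint values $4$ and $5$. Thus $\psi(1/2)=1/8$ and $\psi(\theta)\ge(1-\theta)/5$.

**Case 3: $k=1$.** Let $\omega$ be the point mass at $b_0$. By (1) and (3), the ratio tends to $(1-\theta)/(1+1/\theta)$ as $\xi\to0$. □

## 6 Conclusions

We studied FkSM when the fairness promised for the output must also hold for every query. On instances with lower bounds at least $C\ln n$, the optimal monotone ratio over all $k$ is $\rho(\theta)$ for every $\theta\in(0,1)$. On the same instances, the optimal non-monotone ratio is $\Theta(1-\theta)$ for $\theta\ge1/2$. For $k=1$, it is $(\frac12+o(1))(1-\theta)$ as $\theta\to1$.

We have not determined the exact non-monotone curve. For $k\ge2$, its leading constant as $\theta\to1$ lies between $1/5$ and $1/2$. Our algorithm does not cover small lower bounds, and its query bound is a much larger polynomial than that of the threshold greedy phase in [Source].

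## Appendix

### A Proof of Lemma 4

Constants may depend on $\theta$ and $\xi$, and $C$ is taken sufficiently large. Since every $l_i\ge1$, we have $k\le n$.

**Probe sets.** Let $J=\lceil2/(1-\theta)\rceil$. For every non-loop $e$ and every label $i$, choose a fair $k$-set $\mathbf z$ that contains $\langle e,i\rangle$ and has exactly $l_j$ pairs with each label $j$. To find it, extend $e$ to an independent set of size $\sum_jl_j$.

Split $\mathbf z$ into parts $\mathbf z_1,\dots,\mathbf z_J$, each having at most $\lceil l_j/J\rceil\le(1-\theta)l_j$ pairs with label $j$. The probe sets are $\mathbf z\setminus\mathbf z_h$ and $(\mathbf z\setminus\mathbf z_h)\cup\{\langle e,i\rangle\}$ for $h\in[J]$. All of them are $\theta$-fair.

The probes of the first kind intersect in $\mathbf 0$, and those of the second kind intersect in $\langle e,i\rangle$. Non-negativity and $k$-submodularity give $f(\mathbf y\sqcap\mathbf y')\le f(\mathbf y)+f(\mathbf y')$. Hence $f(\mathbf 0)$ and $f(\langle e,i\rangle)$ are at most $J\Lambda$. Orthant submodularity now gives
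$$f(\mathbf y)\le nJ\Lambda\quad\text{whenever } supp(\mathbf y)\in\mathcal M .$$
In particular, $\mathrm{OPT}>0$ implies $\Lambda>0$. Also $f(\mathbf s)\ge\Lambda$.

**Staying nearly fair.** Let $T=\lceil n^2J/(\xi\theta)\rceil+2n$. Every sample value, even after division by $b$, lies in $[0,(T-2n)\gamma]$, and so does $\Phi$. At the start, $\Pi\le2k\le2n$, so $\Psi\ge-2n\gamma$.

Suppose that all estimates so far have had error at most $\gamma$. Then each move has increased $\Psi$ by more than $\gamma$. Hence there have been at most $T$ moves, and the current $\mathbf x$ has $\Pi(\mathbf x)\le T$. It follows that
$$e^{-\lambda}l_i-\frac{\ln T}\lambda\le|X_i|\le e^\lambda u_i+\frac{\ln T}\lambda .$$
As $u_i\ge l_i\ge C\ln n$, the $i$th component of $\mathbf x$, and of each neighbor, has size in $[e^{-2\lambda}l_i,\ e^{2\lambda}u_i]$.

**Accuracy of the estimates.** Subsample such a $k$-set at a rate in $[b_0,b_1]$. The expected size of its $i$th component lies in $[(\theta+\xi/2)l_i,\ (1-\xi/4)u_i]$. By Chernoff's bound, the subsample fails to be $\theta$-fair with probability at most
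$$2k\exp\big(-\Omega(\xi^2\min_il_i)\big)\le\frac1{2T}.$$
Counting these subsamples as zero creates a bias of at most $\gamma/2$.

The algorithm makes $O(Tn^2k)$ estimates. Use $O(T^2\ln(nT/\xi))$ samples for each. By Hoeffding's bound and a union bound applied along the run, all errors are at most $\gamma$ with probability at least $1-\xi$. Assume this from now on. The query bound and the fairness of the queries hold on every run.

An estimate in Line 4 is an average of queried values and zeros, so it is at most $f(\mathbf s)$. Therefore $g(b_0)$ and $g(b_1)$ are at most $f(\mathbf s)+\gamma\le(1+\xi)f(\mathbf s)$.

**Moves toward the optimum.** The loop ends at an $\mathbf x$ from which no move increases $\Psi$ by more than $5\gamma$. We construct at most $2n$ moves that together add each pair of $\mathbf o\setminus\mathbf x$ once and remove each pair of $\mathbf x\setminus\mathbf o$ once.

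Let $A=supp(\mathbf x)$ and $B=supp(\mathbf o)$. Extend them to bases $A'$ and $B'$ of the restriction of $\mathcal M$ to $A\cup B$. Let $\pi:B'\setminus A'\to A'\setminus B'$ be given by Lemma 2, and note that $A'\setminus B'\subseteq A\setminus B$. Use the following moves.

- For $e\in A\cap B$ with different labels in $\mathbf x$ and $\mathbf o$, change its label to the one in $\mathbf o$.
- For $e\in(B\setminus A)\cap A'$, add $e$ with its label in $\mathbf o$.
- For $e\in B\setminus A'$, add $e$ with its label in $\mathbf o$ and remove $\pi(e)$.
- For each remaining element of $A\setminus B$, remove it.

Each move is applied to $\mathbf x$ separately and yields a neighbor.

Suppose that a move removes the pair $p$ and adds the pair $q$. By (F1), it changes $F(b\mathbf x)/b$ by
$$\partial_qF\big(b(\mathbf x-p)\big)-\partial_pF(b\mathbf x)\ \ge\ \partial_qF(b\mathbf x)-\partial_pF(b\mathbf x).$$
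If $p$ or $q$ is absent, its term is omitted. Thus the changes in $\Phi$ sum to at least $\int(P-Q)\,d\omega$.

**Change in the penalty.** We may charge additions and removals separately. For different labels their effects add, and for equal labels convexity shows that separate charging only overestimates the change.

Label $i$ has $\alpha_i\le|O_i|$ additions and $\beta_i\le|X_i|$ removals, where $\alpha_i-\beta_i=|O_i|-|X_i|$. Let $U_i$ and $L_i$ be its two summands in $\Pi(\mathbf x)$, in the order written. Their total charges are
$$U_i(1-e^{-\lambda})(e^\lambda\alpha_i-\beta_i)\le U_i(1-e^{-\lambda})\big(e^\lambda|O_i|-|X_i|\big),$$
$$L_i(1-e^{-\lambda})(e^\lambda\beta_i-\alpha_i)\le L_i(1-e^{-\lambda})\big(e^\lambda|X_i|-|O_i|\big).$$

The first bound is positive only if $|X_i|<e^\lambda u_i$. In that case $U_i\le1$, so the bound is at most $(e^\lambda-1)|O_i|\le|O_i|$. The second is positive only if $|X_i|>e^{-\lambda}l_i$. In that case $L_i\le1$, so it is at most $|X_i|$. Hence the changes in $\Pi$ sum to at most $2n$.

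Summing the local optimality inequalities over all the moves gives
$$\int(P-Q)\,d\omega\le2n\cdot5\gamma+2n\gamma=12\xi\Lambda\le12\xi f(\mathbf s).\qquad\square$$
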